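# Feasibility and Equilibrium Existence in Strategically Robust Linear Quadratic Dynamic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a strategically robust linear quadratic game, every player guards against a fictitious adversary who can alter the other players' inputs at a quadratic price. Velasevic, Lanzetti, and Mazumdar proved that an equilibrium exists if definiteness and invertibility conditions hold along a coupled Riccati recursion. We give conditions that are necessary as well as sufficient. Suppose that the running costs are the standard ones, that at some stage each player has an input direction the others cannot imitate, and that the others can later affect this player's cost. Then, apart from finitely many explicit penalty levels, an equilibrium with finite costs exists if and only if some policy profile has finite costs, and we determine all equilibrium costs. For two players with independent input channels, two decoupled Riccati recursions give the existence threshold. These equilibria use memory and need not be subgame perfect after that stage. For arbitrary data and all but finitely many penalty levels, we show that invertibility is automatic and that definiteness alone decides whether a subgame perfect equilibrium exists. Finally, we obtain the threshold for subgame perfect equilibria over an infinite horizon, for stabilizable systems with independent inputs and standard, positive definite costs.

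## I. Introduction

In a linear quadratic dynamic game, several agents steer one linear system, each with its own quadratic objective [4]. A Nash policy is optimal only as long as the other agents act as predicted. To relax this reliance, Velasevic, Lanzetti, and Mazumdar [1], building on [3], let each agent evaluate its policy against a fictitious adversary. The adversary replaces the inputs of the other agents and pays for the discrepancy.

The main theorem of [1] constructs the resulting *strategically robust dynamic equilibrium* by a coupled Riccati recursion and shows that it is the only subgame perfect one. It assumes that, at every step, each player's problem is strictly convex, each adversary's problem is strictly concave, and a matrix coupling all players is invertible. When one of these conditions fails, the theorem does not say whether an equilibrium exists.

One obstruction is evident: the adversaries may be so strong that no choice of policies keeps every cost finite. We show that, for a broad class of games, there is essentially no other.

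> **Contributions.** For standard running costs, players who can be told apart at one stage and affected afterwards, and all but finitely many penalty levels, an equilibrium exists exactly when all robust costs can be kept finite (Theorem 1). Existence is then governed by a single threshold, which is explicit for two players with independent input channels (Proposition 2). For arbitrary data, outside finitely many penalty levels, we remove the invertibility hypothesis of [1] and prove a converse (Theorem 3). For stabilizable systems with independent inputs and standard, positive definite costs, we characterize the infinite-horizon threshold for subgame perfect equilibria (Theorem 4).

**Related work:** The closest result is [1, Theorem 1], which appears with the same hypotheses in the extended paper [2, Theorem 6]. That paper also constructs stationary linear equilibria over an infinite horizon near the decoupled $\mathcal H_\infty$ limit, using a direct penalty on the adversary's input. Theorem 4 treats games without that penalty and uses nonlinear policies, so neither result contains the other. Games with exogenous disturbances are studied in [5], [6].

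Several ideas in our proofs are classical. Memory creates additional equilibria in deterministic dynamic games [7], and threats can sustain cooperation [8], [9]. Promised continuation values come from [10], and our distinguishability condition resembles the identifiability conditions of [11]. Ambiguity is known to support cooperation in finitely repeated games [12]. The feature specific to our setting is that a player's adversary can fake the deviations of the others, so a threat can hurt the player who makes it even when nobody deviates. The proof of Theorem 3 completes a square as in [2] and reverses the sign of the penalty, as in risk-seeking control [13].

## II. Strategically robust dynamic equilibria

We use the model of [1]. There are $N\ge2$ players, a horizon $T$, a given initial state $x_0\in\mathbb R^n$, and dynamics

$$x_{t+1}=A_tx_t+B_tu_t,\qquad B_t=[B_t^1\ \cdots\ B_t^N].\tag{1}$$

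The superscript $-i$ collects all players but $i$, and $\|x\|_P^2=x^\top Px$ for any symmetric $P$. A policy $\pi^i$ consists of Borel functions $\pi^i_t$ of the history $h_t=(x_0,\dots,x_t)$. With $c^i_t(x,u^i)=\|x\|^2_{Q^i_t}+\|u^i\|^2_{R^i_t}$, the robust cost of a profile $\pi$ from $h_t$ is

$$J^i_t(\pi;h_t)=\sup_{d}\ \|x_T\|^2_{Q^i_T}+\sum_{k=t}^{T-1}\Big(c^i_k(x_k,u^i_k)-\|d_k\|^2_{S^i_k}-\|d_k-u_k^{-i}\|^2_{M^i_k}\Big),\tag{2}$$

where $u_k=\pi_k(h_k)$ and $x_{k+1}=A_kx_k+B^i_ku^i_k+B^{-i}_kd_k$. Here $Q^i_t,S^i_t\succeq0$ and $R^i_t,M^i_t\succ0$. Since the game is deterministic, maximizing over sequences $d$ is equivalent to maximizing over feedback policies. We write $J^i(\pi)=J^i_0(\pi;x_0)$.

**Definition 1 (feasibility and equilibrium).** A profile $\pi$ is *feasible* if $J^i(\pi)<\infty$ for all $i$. The game is feasible if it has such a profile. A profile $\bar\pi$ is an *equilibrium at $h_t$* if, for all $i$ and $\pi^i$,

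$$J^i_t(\bar\pi;h_t)<\infty\quad\text{and}\quad J^i_t(\bar\pi;h_t)\le J^i_t(\pi^i,\bar\pi^{-i};h_t).$$

It is a *strategically robust dynamic equilibrium*, or simply an equilibrium, if this holds at $x_0$. It is *subgame perfect* if this holds at every history.

We require finite costs so that the inequality cannot hold merely as $\infty\le\infty$.

**Remark 1 (penalty level).** The game *at level* $\lambda>0$ is obtained by replacing $(M^i_t,S^i_t)$ with $(\lambda M^i_t,\lambda S^i_t)$. Lower levels correspond to stronger adversaries.

**Example 1 (motivating).** Let $N=T=2$, and let player $i$ control the scalar state $x^i_{t+1}=x^i_t+u^i_t$. Take $R^i_t=M^i_t=1$, $S^i_t=0$, no running state cost, and terminal costs $\frac12(x^1+2x^2)^2$ and $\frac12(2x^1+x^2)^2$. At level $\lambda=4$, the best-response conditions of the last stage are

$$2u^1+2u^2=-(x^1+2x^2),\qquad 2u^1+2u^2=-(2x^1+x^2).$$

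They are inconsistent unless $x^1=x^2$. Thus there is no subgame perfect equilibrium, and [1, Theorem 1] does not apply.

## III. Existence, uniqueness, and computation

### A. Equilibria and feasibility

Let $\mathcal U^i_t=\operatorname{range}B^{-i}_t$ be the set of state displacements available to the adversary of player $i$.

**Assumption 1.** We have $S^i_t=0$ for all $i,t$. Moreover, there is a time $s\le T-2$ such that, for every player $i$:

- (a) *Distinguishability:* $\operatorname{range}B^i_s\not\subseteq\mathcal U^i_s$.
- (b) *Exposure:* starting from $x_{s+1}=0$ with $u^i\equiv0$, some inputs of the other players produce $Q^i_tx_t\ne0$ at some later time $t\le T$.

The choice $S^i_t=0$ gives the standard running cost, used in all experiments of [1]. Condition (a) holds, for instance, when each player actuates its own subsystem.

For each player, consider the decoupled Riccati recursion

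$$Y^i_T=Q^i_T,\qquad \|x\|^2_{Y^i_t}=\min_{u}\ c^i_t(x,u^i)+\|A_tx+B_tu\|^2_{Y^i_{t+1}}.\tag{3}$$

The minimum is over the *joint* input, so $Y^i_t$ gives the cost of player $i$ when everybody assists it. This matrix does not depend on the penalties. Define

$$\Delta^i_t=M^i_t-(B^{-i}_t)^\top Y^i_{t+1}B^{-i}_t.$$

**Theorem 1 (existence and equilibrium costs).** *Let Assumption 1 hold, and let $\Delta^i_t$ be invertible for all $i$ and all $t>s$.*

1. *An equilibrium exists if and only if the game is feasible.*
2. *A vector $v\in\mathbb R^N$ is the cost vector of an equilibrium if and only if some profile $\pi$ has $J^i(\pi)\le v^i$ for all $i$. The equilibrium can be chosen to generate the same trajectory of (1) as $\pi$.*
3. *If, in addition, all functions $J^i_t(\pi;\cdot)$ are finite and Borel, it can also be chosen to be an equilibrium at every history $h_t$ with $t\le s$.*

Invertibility of $\Delta^i_t$ excludes only the levels that are eigenvalues of $(M^i_t)^{-1}(B^{-i}_t)^\top Y^i_{t+1}B^{-i}_t$. Let $\underline\lambda$ be the largest of these eigenvalues over all $i$ and $0\le t<T$. When $\Delta^i_t\succ0$, put

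$$\tilde Y^i_{t+1}=Y^i_{t+1}+Y^i_{t+1}B^{-i}_t(\Delta^i_t)^{-1}(B^{-i}_t)^\top Y^i_{t+1}.$$

**Proposition 2 (threshold and computation).** *Let Assumption 1 hold, and let $\lambda^\star$ be the infimum of the levels at which the game is feasible.*

1. *We have $\underline\lambda\le\lambda^\star<\infty$. An equilibrium exists at every level above $\lambda^\star$ and at no level below it.*
2. *At every level above $\lambda^\star$, every trajectory of (1) from $x_0$ is generated by an equilibrium.*
3. *Suppose that $N=2$ and $\mathcal U^1_t\cap\mathcal U^2_t=\{0\}$ for all $t$. Then $\lambda^\star=\underline\lambda$. At any higher level, $v$ is an equilibrium cost vector if and only if some solution $(x,u)$ of (1) satisfies*

$$\sum_{k=0}^{t}c^i_k(x_k,u^i_k)+\|x_{t+1}\|^2_{\tilde Y^i_{t+1}}\le v^i,\qquad i=1,2,\quad 0\le t<T,\tag{4}$$

*with $\tilde Y^i_{t+1}$ computed at that level.*

The constraints (4) are convex. For $N\ge3$ we have no general formula for $\lambda^\star$, although Section V computes it for the network of [1]. Part 2 shows that the socially optimal trajectory is an equilibrium outcome. It also shows that, for these games, some refinement is needed to predict a trajectory at all.

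The equilibria of Theorem 1 use memory, are generally discontinuous, and rely on exact state observations. Section V shows that neither (a) nor (b) can be dropped from Assumption 1.

### B. Subgame perfect equilibria

We now allow arbitrary data, including $S^i_t\ne0$. Define

$$\Theta^i_t=M^i_t+S^i_t,\qquad\Gamma^i_t=(\Theta^i_t)^{-1}M^i_t,\qquad\Xi^i_t=M^i_t-M^i_t\Gamma^i_t\succeq0.$$

Starting from $P^i_T=Q^i_T$, let

$$\begin{aligned}
D^i_t&=\Theta^i_t-(B^{-i}_t)^\top P^i_{t+1}B^{-i}_t,\\
\tilde P^i_{t+1}&=P^i_{t+1}+P^i_{t+1}B^{-i}_t(D^i_t)^{-1}(B^{-i}_t)^\top P^i_{t+1},\\
F^i_t&=R^i_t+(B^i_t)^\top\tilde P^i_{t+1}B^i_t .
\end{aligned}$$

The gains solve the linear system

$$F^i_tK^i_t+(B^i_t)^\top\tilde P^i_{t+1}\big(A_t+B^{-i}_t\Gamma^i_tK^{-i}_t\big)=0,\qquad i=1,\dots,N,\tag{5}$$

whose coefficient matrix we call $\mathcal H_t$. With $\bar A^i_t=A_t+B^i_tK^i_t+B^{-i}_t\Gamma^i_tK^{-i}_t$, set

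$$P^i_t=Q^i_t+(K^i_t)^\top R^i_tK^i_t-(K^{-i}_t)^\top\Xi^i_tK^{-i}_t+(\bar A^i_t)^\top\tilde P^i_{t+1}\bar A^i_t.\tag{6}$$

Call the game *regular* if all $D^i_t$, $F^i_t$, and $\mathcal H_t$ are invertible.

**Theorem 3 (subgame perfect equilibria).**

1. *Every game is regular at all but finitely many levels.*
2. *A regular game has a subgame perfect equilibrium if and only if $D^i_t\succ0$ and $F^i_t\succ0$ for all $i,t$. In that case it has exactly one, namely $u^i_t=K^i_tx_t$. If all $S^i_t$ vanish, the condition $F^i_t\succ0$ is redundant.*

Equations (5)–(6) are the recursion of [1] with the adversaries eliminated. In the notation of that paper, $D^i_t=H^{d^i,d^i}_t$. When these blocks are positive definite, $F^i_t\succeq H^{u^i,u^i}_t$, and $\mathcal H_t$ is their Schur complement in $H_t$. Hence the hypotheses of [1, Theorem 1] imply regularity and both conditions of part 2.

**Example 2 (motivating, continued).** In Example 1, Assumption 1 holds with $s=0$, and $Y^i_1=0$. Proposition 2 gives $\lambda^\star=2$, so an equilibrium exists for every $\lambda>2$. In contrast, for $\lambda>2$ with $\lambda\ne4$, equations (5)–(6) give

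$$D^i_0=\lambda\left(1-\frac{16(3\lambda-4)(\lambda-2)^2}{(5\lambda-4)^2(\lambda-4)^2}\right).$$

This is positive near $\lambda=3$, negative near $\lambda=5$, and positive near $\lambda=7$. By Theorem 3, the levels that admit a subgame perfect equilibrium do not form an interval. The example also shows that Theorem 1 cannot be strengthened to full subgame perfection.

### C. Infinite horizon

Without a last stage, subgame perfection can be retained. Consider time-invariant data and $T=\infty$. There is no terminal cost, and the supremum in (2) is over square-summable deviations $d_k-u^{-i}_k$.

**Theorem 4 (infinite horizon).** *Suppose that $S^i=0$ and $Q^i\succ0$ for all $i$, that $(A,B)$ is stabilizable, and that $B$ has full column rank. Let $\lambda^\star_\infty$ be the infimum of the levels at which some profile has finite costs at every history. Then $\lambda^\star_\infty<\infty$, and a subgame perfect equilibrium exists at every level above $\lambda^\star_\infty$ and at no level below it. For $N=2$,*

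$$\lambda^\star_\infty=\max_{i}\ \lambda_{\max}\big((M^i)^{-1}(B^{-i})^\top Y^iB^{-i}\big),\tag{7}$$

*where $Y^i$ is the limit of recursion (3) started from zero.*

## IV. Proofs

### A. Proof of Theorem 1

We first rewrite the cost in terms of observable state displacements. We then prepare two kinds of continuation play and attach them to a feasible profile.

#### 1) Reformulation through innovations

Write $w_t=d_t-u^{-i}_t$. The *innovation* relative to a profile $\pi$ is

$$e_t=x_{t+1}-y_t,\qquad y_t=A_tx_t+B_t\pi_t(h_t).$$

It is a function of $h_{t+1}$. The adversary of player $i$ can produce exactly the innovations $e\in\mathcal U^i_t$, at the price

$$\psi^i_t(e)=\min\{\|w\|^2_{M^i_t}:B^{-i}_tw=e\}.$$

This is a positive definite quadratic form on $\mathcal U^i_t$. Since $S^i_t=0$, splitting the supremum in (2) gives

$$J^i_t(\pi;h_t)=c^i_t(x_t,u^i_t)+\sup_{e\in\mathcal U^i_t}\Big[J^i_{t+1}\big(\pi;(h_t,y_t+e)\big)-\psi^i_t(e)\Big].\tag{8}$$

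The objective in (3) is a positive semidefinite quadratic form in $(x,u)$. It therefore has a linear minimizer, which we denote by $u=Z^i_tx$.

**Lemma 5 (assisted play).** *Every profile satisfies*

$$J^i_t(\pi;h_t)\ge c^i_t(x_t,u^i_t)+\sup_w\Big[\|y_t+B^{-i}_tw\|^2_{Y^i_{t+1}}-\|w\|^2_{M^i_t}\Big]\ge\|x_t\|^2_{Y^i_t}.\tag{9}$$

*If $\Delta^i_t\succ0$, the supremum equals $\|y_t\|^2_{\tilde Y^i_{t+1}}$. If the game is feasible, then $\Delta^i_t\succeq0$ for all $i,t$. If $\Delta^i_k\succ0$ for all $k\ge t$, the joint policy $u_k=Z^i_kx_k$ gives player $i$ the cost $\|x_t\|^2_{Y^i_t}$.*

*Proof.* Let the adversary play $w$ at time $t$ and zero afterwards. By (3), the cost from time $t+1$ on is at least $\|x_{t+1}\|^2_{Y^i_{t+1}}$. This gives the first inequality, and taking $w=0$ gives the second.

The quadratic part of the bracket in $w$ is $-\|w\|^2_{\Delta^i_t}$. Completing the square gives the stated value. If $\Delta^i_t$ has a negative eigenvalue, then $J^i_t=\infty$ at every history, and so $J^i=\infty$ by (8).

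Finally, optimality of $Z^i_kx$ with respect to $u^{-i}$ gives $(B^{-i}_k)^\top Y^i_{k+1}y_k=0$. The bracket is then maximized at $w=0$, and the last claim follows from (8) by backward induction. ∎

#### 2) Continuation play

**Lemma 6 (continuations).** *Let Assumption 1 hold, with $\Delta^i_t\succ0$ for all $i$ and $t>s$. Given $x\in\mathbb R^n$ and $\nu\in\mathbb R^N$, the game starting at $x_{s+1}=x$ has the following profiles, which depend on $(x,\nu)$ in a Borel way.*

1. *For each $i$, a profile in which player $i$ plays a best response and has cost $\max\{\nu^i,\|x\|^2_{Y^i_{s+1}}\}$.*
2. *A profile against which every policy of every player $i$ costs at least $\nu^i$.*

*Proof.* For part 1, we first show that $Y^i_{\tau+1}B^{-i}_\tau\ne0$ for some $\tau>s$. Suppose not. If $t>s$ and $Y^i_tz=0$, then the minimizer in (3) at $z$ has $u^i=0$, and we get $Q^i_tz=0$ and $Y^i_{t+1}A_tz=0$. Hence every trajectory with $x_{s+1}=0$ and $u^i\equiv0$ satisfies $Y^i_tx_t=0$ and $Q^i_tx_t=0$ throughout. This contradicts exposure.

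Fix such a $\tau$, and choose $a$ with $Y^i_{\tau+1}B^{-i}_\tau a\neq0$. Let the other players use their components of $Z^i_tx_t$, and let them add $\alpha a$ at time $\tau$. Define the quadratic form

$$q(z,\alpha)=\min_{u^i}\ c^i_\tau(z,u^i)+\big\|A_\tau z+B^i_\tau u^i+B^{-i}_\tau\big((Z^i_\tau z)^{-i}+\alpha a\big)\big\|^2_{\tilde Y^i_{\tau+1}}.$$

By Lemma 5, $q(z,\alpha)-\|z\|^2_{Y^i_\tau}$ is nonnegative and vanishes when $\alpha=0$. It therefore equals $\kappa\alpha^2$, where $\kappa=q(0,1)$. We have $\kappa>0$, because $q(0,1)=0$ would force $u^i=0$ and then $Y^i_{\tau+1}B^{-i}_\tau a=0$.

Let player $i$ use the minimizer defining $q$ at time $\tau$, and its component of $Z^i_tx_t$ at other times. Backward induction as in Lemma 5 gives the cost $\|x\|^2_{Y^i_{s+1}}+\kappa\alpha^2$.

No policy of player $i$ does better. Let its adversary play zero before $\tau$. By (9), the cost from $\tau$ on is at least $\|x_\tau\|^2_{Y^i_\tau}+\kappa\alpha^2$. By (3), the earlier running costs plus $\|x_\tau\|^2_{Y^i_\tau}$ are at least $\|x\|^2_{Y^i_{s+1}}$. It remains to choose $\alpha\ge0$ with $\kappa\alpha^2=\max\{\nu^i-\|x\|^2_{Y^i_{s+1}},0\}$.

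For part 2, let $g=(g_t)_{t>s}$ be a joint input sequence. Let $\phi^i(x,g)$ be the least cost player $i$ can achieve when the others apply $g^{-i}$ and $w\equiv0$. This is a positive semidefinite quadratic form in $(x,g)$. The equality $\phi^i(0,g)=0$ forces $u^i\equiv0$ and $Q^i_tx_t\equiv0$, so by exposure it holds only on a proper subspace. Fix $g$ outside these $N$ subspaces. Then $\phi^i(x,kg)\to\infty$ as $k\to\infty$ for every $i$. Use the open-loop profile $kg$, where $k$ is the least nonnegative integer with $\phi^i(x,kg)\ge\nu^i$ for all $i$. ∎

#### 3) Construction and backward induction

The "only if" statements of the theorem are immediate. For the converse, let $J^i(\pi)\le v^i$ for all $i$. By Lemma 5 and invertibility, $\Delta^i_t\succ0$ for $t>s$, so Lemma 6 applies. Set $\beta^i_t=J^i_t(\pi;\cdot)$ under the hypothesis of part 3, and $\beta^i_t=0$ otherwise.

Next, replace each $\pi^i_t(h_t)$ by the input of least $R^i_t$-norm that has the same image under $B^i_t$. This leaves the state trajectory unchanged and, by (8), increases no cost. We keep the name $\pi$, and all innovations below are relative to it.

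*Step 1: the profile.* Define *promised costs* by $\nu^i_0=v^i$ and, for $t\le s$,

$$\nu^i_{t+1}=\begin{cases}\nu^i_t-c^i_t(x_t,\pi^i_t(h_t))+\psi^i_t(e_t),&e_t\in\mathcal U^i_t,\\[2pt] \max\{\nu^i_t,\ \beta^i_{t+1}(h_{t+1})\},&e_t\notin\mathcal U^i_t.\end{cases}\tag{10}$$

Let $\bar\pi_t=\pi_t$ for $t\le s$. From time $s+1$ on, play depends on the set $E=\{j:e_s\in\mathcal U^j_s\}$ of players whose adversary could have produced $e_s$:

- If $|E|\ge2$, continue with $\pi$.
- If $E=\{i\}$, use the profile of Lemma 6(1) for player $i$ and $(x_{s+1},\nu_{s+1})$.
- If $E=\emptyset$, use the profile of Lemma 6(2) for $(x_{s+1},\nu_{s+1})$.

These policies are Borel. When $\bar\pi$ drives (1), we have $e_s=0$ and $|E|=N$, so $\bar\pi$ generates the same trajectory as $\pi$.

*Step 2: complying costs at most the promise.* Let $t\le s$, and suppose that

$$\nu^i_t\ge J^i_t(\pi;h_t).\tag{11}$$

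By (8) and (10), this inequality persists along all innovations $e_k\in\mathcal U^i_k$, up to time $s+1$. At each history $h_{s+1}$ reached in this way, $i\in E$.

If $|E|\ge2$, then $J^i_{s+1}(\bar\pi;h_{s+1})=J^i_{s+1}(\pi;h_{s+1})\le\nu^i_{s+1}$. If $E=\{i\}$, then (9) gives $\nu^i_{s+1}\ge\|x_{s+1}\|^2_{Y^i_{s+1}}$, so $J^i_{s+1}(\bar\pi;h_{s+1})=\nu^i_{s+1}$. Going backward with (8) and (10) yields $J^i_t(\bar\pi;h_t)\le\nu^i_t$.

*Step 3: no policy costs less than the promise.* Fix a policy $\hat\pi^i$ and write $\hat J_t=J^i_t(\hat\pi^i,\bar\pi^{-i};\cdot)$. We prove by backward induction that $\hat J_t\ge\nu^i_t$ at every history with $t\le s$.

Put $\mathcal G_s=\mathbb R^n\setminus\bigcup_{j\ne i}\mathcal U^j_s$, and $\mathcal G_t=\mathbb R^n$ for $t<s$. Then $\hat J_{t+1}\ge\nu^i_{t+1}$ whenever $e_t\in\mathcal G_t$. For $t=s$ this follows from Lemma 6, since $E\subseteq\{i\}$. For $t<s$ it is the induction hypothesis.

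Moreover, $\mathcal G_t$ meets every affine space $b+\mathcal U^i_t$ in a dense subset. Only $t=s$ needs an argument. For $j\ne i$, the space $\mathcal U^i_s$ contains $\operatorname{range}B^j_s$, so distinguishability gives $\mathcal U^i_s\not\subseteq\mathcal U^j_s$. Hence $\mathcal U^j_s$ meets $b+\mathcal U^i_s$ in a proper affine subspace or not at all.

Let $u=\pi^i_t(h_t)$, $\hat u=\hat\pi^i_t(h_t)$, and $b=B^i_t(\hat u-u)$. By (8),

$$\hat J_t(h_t)\ge c^i_t(x_t,\hat u)+\sup_{e\in\mathcal G_t\cap(b+\mathcal U^i_t)}\big[\nu^i_{t+1}-\psi^i_t(e-b)\big],$$

where $\nu^i_{t+1}$ is evaluated at $e_t=e$. There are three cases.

- If $b=0$, the right side equals $\nu^i_t+c^i_t(x_t,\hat u)-c^i_t(x_t,u)$. This is at least $\nu^i_t$, because $u$ has least norm.
- If $b\in\mathcal U^i_t\setminus\{0\}$, the bracket is a constant plus $\psi^i_t(e)-\psi^i_t(e-b)$. This is a nonconstant affine function on $\mathcal U^i_t$, so its supremum over a dense subset is $+\infty$.
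- If $b\notin\mathcal U^i_t$, every admissible $e$ lies outside $\mathcal U^i_t$, so $\nu^i_{t+1}\ge\nu^i_t$. Letting $e\to b$ and using $c^i_t\ge0$ gives $\hat J_t(h_t)\ge\nu^i_t$.

This completes the induction.

By Steps 2 and 3, $\bar\pi$ is an equilibrium with costs $\nu_t$ at every history with $t\le s$ where (11) holds for all $i$. Inequality (11) holds at $x_0$, which proves parts 1 and 2. Under the hypothesis of part 3, both branches of (10) preserve (11), so it holds at all these histories. ∎

### B. Proof of Proposition 2

*Part 1.* Lemma 5 gives $\lambda^\star\ge\underline\lambda$. Under the zero profile, the objective in (2) is a fixed quadratic function of $w$ minus $\lambda\sum_t\|w_t\|^2_{M^i_t}$, so this profile is feasible for large $\lambda$. Costs are nonincreasing in $\lambda$, so the game is feasible at every $\lambda>\lambda^\star$. At such levels all $\Delta^i_t$ are positive definite, and Theorem 1 applies. Below $\lambda^\star$, no profile is feasible.

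*Part 2.* Write $\lambda=(1+\varepsilon)\lambda'$ with $\varepsilon>0$ and $\lambda'>\lambda^\star$, and let $\pi$ be feasible at level $\lambda'$. For a solution of $z_{t+1}=A_tz_t+B_tg_t$ with $z_0=0$, consider the profile

$$u_t=\pi_t(\xi_0,\dots,\xi_t)+g_t,\qquad\xi_t=x_t-z_t.\tag{12}$$

For every sequence $w$, the sequence $\xi$ is the trajectory of $\pi$ under the same $w$. Apply $\|p+r\|^2\le(1+\varepsilon)\|p\|^2+(1+\varepsilon^{-1})\|r\|^2$ to each state and input cost. The cost of (12) at level $\lambda$ is then at most

$$(1+\varepsilon)\,J^i(\pi)\big|_{\lambda'}+(1+\varepsilon^{-1})\Big(\|z_T\|^2_{Q^i_T}+\sum_tc^i_t(z_t,g^i_t)\Big)<\infty.\tag{13}$$

Take $(z,g)$ to be the desired solution of (1) minus the one generated by $\pi$, and apply Theorem 1 to (12).

*Part 3.* Let $\lambda>\underline\lambda$. If $J^i(\pi)\le v^i$, let the adversary play zero before time $t$ and apply (9). This gives (4) for the solution of (1) generated by $\pi$.

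Conversely, suppose that $(x,u)$ satisfies (4). Let the players apply $u_t$ until the first nonzero innovation $e_k$. Afterwards they use $Z^1$ if $e_k\in\mathcal U^1_k$, and $Z^2$ otherwise. Since $\mathcal U^1_k\cap\mathcal U^2_k=\{0\}$, the adversary of player $i$ can only trigger $Z^i$. By Lemma 5, it then obtains at most the left side of (4) for $t=k$. If it produces no nonzero innovation, it obtains at most the left side for $t=T-1$. Hence $J^i\le v^i$.

Since (4) holds for large $v$, the game is feasible at every $\lambda>\underline\lambda$, and so $\lambda^\star=\underline\lambda$. Theorem 1 gives the remaining claim. ∎

### C. Proof of Theorem 3

*Part 1.* At level $\lambda$, the matrices $\Theta^i_t$ and $\Xi^i_t$ are multiplied by $\lambda$, while $\Gamma^i_t$ is unchanged. The recursion makes algebraic sense for negative $\lambda$ too. We show that it is regular at $\lambda=-\varepsilon$ for small $\varepsilon>0$.

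Suppose that $P^i_{t+1}\succeq0$ for all $i$. Suppress indices and write $C=B^{-i}_t$. Then $D=-(\varepsilon\Theta+C^\top PC)$ is invertible, and

$$\|y\|^2_{\tilde P}=\min_w\ \|y+Cw\|^2_P+\varepsilon\|w\|^2_\Theta .$$

Thus $\tilde P\succeq0$ and $F\succeq R\succ0$. Taking $y=Cp$ and $w=-p$ gives $C^\top\tilde PC\preceq\varepsilon\Theta$. Since also $(B^i)^\top\tilde PB^i\preceq F$,

$$\begin{aligned}
\|F^{-1}(B^i)^\top\tilde PC\Gamma\|&\le\|F^{-1/2}\|\,\|F^{-1/2}(B^i)^\top\tilde P^{1/2}\|\,\|\tilde P^{1/2}C\|\,\|\Gamma\|\\
&\le\sqrt{\varepsilon\|R^{-1}\|\|\Theta\|}\;\|\Gamma\|.
\end{aligned}$$

This bound does not depend on $P$. Fix $\varepsilon$ so that it is below $1/N$ for all $i,t$. Then $\operatorname{diag}(F^1_t,\dots,F^N_t)^{-1}\mathcal H_t$ differs from the identity by a matrix of norm less than one, so $\mathcal H_t$ is invertible. At this negative level, every term of (6) is positive semidefinite. Hence $P^i_t\succeq0$, and the induction continues to $t=0$.

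Now let $\lambda$ vary. Suppose that, outside a finite set not containing $-\varepsilon$, the matrices $P^i_{t+1}$ are defined and rational in $\lambda$. Then $\det D^i_t$, $\det F^i_t$, and $\det\mathcal H_t$ are, in turn, rational functions that are finite and nonzero at $-\varepsilon$. Each has finitely many zeros. After these are added to the exceptional set, the same hypothesis holds for $P^i_t$. The claim follows after $T$ steps.

*Part 2.* We have

$$\|d\|^2_S+\|d-u^{-i}\|^2_M=\|d-\Gamma u^{-i}\|^2_\Theta+\|u^{-i}\|^2_\Xi.$$

Suppose that the continuation cost of player $i$ is $\|x_{t+1}\|^2_{P^i_{t+1}}$. If the invertible matrix $D^i_t$ is not positive definite, it has a negative eigenvalue, and the supremum over $d_t$ is $+\infty$. If $D^i_t\succ0$, the cost from time $t$ equals

$$c^i_t(x_t,u^i)-\|u^{-i}\|^2_{\Xi^i_t}+\|A_tx_t+B^i_tu^i+B^{-i}_t\Gamma^i_tu^{-i}\|^2_{\tilde P^i_{t+1}}.\tag{14}$$

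Its quadratic part in $u^i$ is $\|u^i\|^2_{F^i_t}$.

Let $\bar\pi$ be subgame perfect, and assume inductively that its costs at time $t+1$ are $\|x_{t+1}\|^2_{P^i_{t+1}}$. Finiteness at time $t$ forces $D^i_t\succ0$. Player $i$ may deviate at a single history, so $\bar\pi^i_t(h_t)$ minimizes (14). This forces $F^i_t\succeq0$, and hence $F^i_t\succ0$ by regularity. The stacked first-order conditions have the invertible coefficient matrix $\mathcal H_t$, so $\bar\pi_t(h_t)=K_tx_t$. Substitution in (14) gives (6). This proves necessity and uniqueness.

Conversely, if all $D^i_t$ and $F^i_t$ are positive definite, then $K^i_tx_t$ minimizes (14) when $u^{-i}=K^{-i}_tx_t$. By backward induction, every policy of player $i$ costs at least $\|x_t\|^2_{P^i_t}$ from $h_t$, with equality for $K^i$.

Finally, let $S^i_t=0$ and $D^i_t\succ0$ throughout. Then $\Xi^i_t=0$, and induction gives $\tilde P^i_{t+1}\succeq P^i_{t+1}\succeq0$. Hence $F^i_t\succ0$. ∎

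### D. Proof of Theorem 4

Fix $K$ such that $A+BK$ is stable. Under $u=Kx$, the $\ell^2$ gain from $w$ to $(x,u)$ is finite, so $\lambda^\star_\infty<\infty$. Nonexistence below $\lambda^\star_\infty$ follows from its definition.

*Step 1: the profile.* Let $\lambda>\lambda'>\lambda^\star_\infty$, and let $\pi$ have finite costs at every history at level $\lambda'$. Fix a joint input $a$ whose $N$ blocks are all nonzero. Define $\bar\pi$ recursively by (12), with $g_t=Kz_t+\alpha_ta$ and $\alpha_t$ chosen as follows.

Let $r_0=0$ and $r_t=\min_j\operatorname{dist}(e_{t-1},\mathcal U^j)$, where innovations are relative to $\bar\pi$. If $r_t=0$, set $\alpha_t=0$. Otherwise, let $\alpha_t$ be the least nonnegative integer for which the prescribed input $u_t$ satisfies

$$\min_{p}\ \|p\|^2_{R^i}+\|Ax_t+B^ip+B^{-i}u^{-i}_t\|^2_{Q^i}\ge1/r_t\qquad\text{for all }i.\tag{15}$$

Such an integer exists, because the left side is a positive definite form in $Ax_t+B^{-i}u^{-i}_t$ and $B^{-i}a^{-i}\ne0$.

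*Step 2: optimality.* Start at any history $h_t$. If player $i$ complies, its adversary produces only innovations in $\mathcal U^i$, so $\alpha_k=0$ for $k>t$. The sequence $(z_k,g_k)_{k\ge t}$ is then square-summable and independent of $w$. The estimate (13), applied from time $t$, shows that $J^i_t(\bar\pi;h_t)<\infty$.

Another policy of player $i$ has the same cost unless, for some sequence $w$, it departs from $\bar\pi^i$. Suppose that the first departure is by $\delta\neq0$ at time $k$. Let the adversary follow $w$ before time $k$, play $\eta a^{-i}$ with $\eta>0$ at time $k$, and play zero afterwards. Since $B$ is injective,

$$e_k=B^i\delta+\eta B^{-i}a^{-i}$$

lies in no $\mathcal U^j$. Since $B^i\delta\in\mathcal U^j$ for $j\ne i$, we get $0<r_{k+1}\le\eta\|B^{-i}a^{-i}\|$. As $\eta\to0$, the adversary's penalty stays bounded while the lower bound in (15) diverges. The deviation therefore has infinite cost, and $\bar\pi$ is subgame perfect.

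*Step 3: two players.* The iterates of (3) from zero are nondecreasing, and they are bounded by stabilizability. Their limit $Y^i\succeq Q^i\succ0$ bounds from below the cost of every trajectory of (1). The argument of Lemma 5 then shows that $\lambda^\star_\infty$ is at least the right side of (7).

Since $B^\top Y^iB\succ0$, the recursion is continuous at $Y^i$, so $Y^i$ is a fixed point. Its minimizing gain $Z^i$ is stabilizing, with Lyapunov function $\|x\|^2_{Y^i}$.

At a level above the right side of (7), let the players use $Z^j$ if the most recent innovation in $(\mathcal U^1\cup\mathcal U^2)\setminus\{0\}$ belongs to $\mathcal U^j$. They use $Z^1$ if there is no such innovation. Start at any history, and consider the adversary of player $i$. Until its first nonzero innovation, say at time $k$, the state decays geometrically. Afterwards $Z^i$ remains in force, and, as in Lemma 5,

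$$c^i(x_l,u^i_l)-\lambda\|w_l\|^2_{M^i}\le\|x_l\|^2_{Y^i}-\|x_{l+1}\|^2_{Y^i},\qquad l>k.$$

The total cost is thus at most the running cost up to time $k$ plus $\|y_k\|^2_{\tilde Y^i}$, which is bounded uniformly in $k$. The cost is also finite if the adversary never moves. This proves (7). ∎

## V. Examples

### A. Feasible games without equilibria

#### 1) Failure of exposure

Take the last stage of Example 1 at level $4$ as the first stage, with $x^1_0\ne x^2_0$. Append a second stage with the same dynamics and $Q^i_2=0$. The zero profile is feasible, the players are distinguishable, and all $\Delta^i_t$ are positive. Zero is an optimal last input whatever the other player does. The first inputs of an equilibrium would therefore solve the inconsistent system of Example 1, so no equilibrium exists.

#### 2) Failure of distinguishability

Let $N=T=n=2$, $A_0=B^i_t=I$, $A_1=0$, $S^i_t=0$, and $x_0=(1,0)^\top$. The matrices

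$$X^1=\begin{bmatrix}1&4\\0&2\end{bmatrix},\qquad X^2=\begin{bmatrix}2&0\\4&1\end{bmatrix}$$

can be written as $X^i=V_i\Lambda V_i^{-1}$ with $\Lambda=\operatorname{diag}(1,2)$. Set $R^i_0=(V_iV_i^\top)^{-1}$ and $M^i_0=V_i^{-\top}\Lambda V_i^{-1}$, so that $(R^i_0)^{-1}M^i_0=X^i$. Choose $\theta\in(0,1)$ with $2\theta M^j_0\preceq M^i_0$ for $j\ne i$, and let

$$Q^i_0=0,\qquad Q^i_1=\tfrac12M^i_0,\qquad R^i_1=I,\qquad M^i_1=2Q^i_2=\theta I.$$

The zero profile is feasible, exposure holds, and $\Delta^i_t=\frac12M^i_t\succ0$.

Suppose that $\pi$ is an equilibrium with first inputs $u^1,u^2$. Put $y=x_0+u^1+u^2$ and

$$f^i(\delta)=\|u^i+\delta\|^2_{R^i_0}+\|y+\delta\|^2_{M^i_0},\qquad\sigma^i=\sup_z\Big[\|\pi^i_1(x_0,z)\|^2-\tfrac12\|z-2y\|^2_{M^i_0}\Big]\ge0.$$

Apply the identity $\frac12\|z\|^2_M-\|z-y\|^2_M=\|y\|^2_M-\frac12\|z-2y\|^2_M$ at both stages. It gives $J^i(\pi)\ge f^i(0)+\sigma^i$, so $\sigma^i$ is finite. It also shows that playing $u^i+\delta$ and then zero costs

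$$f^i(\delta)+\sup_z\Big[\theta\|\pi^j_1(x_0,z)\|^2-\tfrac12\|z-2y-2\delta\|^2_{M^i_0}\Big]\le f^i(\delta)+\theta\sigma^j+2\|\delta\|^2_{M^i_0}.$$

The inequality uses the definition of $\sigma^j$ and, for $p=z-2y$,

$$\tfrac\theta2\|p\|^2_{M^j_0}\le\tfrac14\|p\|^2_{M^i_0}\le\tfrac12\|p-2\delta\|^2_{M^i_0}+2\|\delta\|^2_{M^i_0}.$$

Taking $\delta=0$ gives $\sigma^i\le\theta\sigma^j$ for both players, so $\sigma^1=\sigma^2=0$. Then $f^i(0)\le f^i(\delta)+2\|\delta\|^2_{M^i_0}$ for all $\delta$. Hence $\nabla f^i(0)=0$, that is, $u^i=-X^iy$. It follows that $(I+X^1+X^2)y=x_0$. Every entry of this matrix equals $4$, so there is no such $y$, and no equilibrium exists.

### B. Network control

In the star network of [1], a center $c$ and four leaves $j$ follow

$$x^c_{t+1}=\tfrac23x^c_t+\tfrac1{12}\sum_jx^j_t+u^c_t,\qquad x^j_{t+1}=\tfrac23x^j_t+\tfrac13x^c_t+u^j_t,$$

with $x_0=0$ and $T=20$. Player $i$ pays $\sum_t(u^i_t)^2+(x^i_T-5)^2$, where the target is encoded by a constant state. All players use $M^i_t=mI$. Assumption 1 holds with $s=T-3$. We show that the threshold is exactly $m=1/18$.

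For a leaf, (3) gives $\|x\|^2_{Y^j_{T-1}}=\frac12(\frac23x^j+\frac13x^c-5)^2$. By Lemma 5, feasibility requires $m\ge1/18$.

For the converse, set $e_t=0$ for $t<0$ and use

$$u^j_t=-\tfrac23e^j_{t-1},\qquad u^c_t=-\tfrac23e^c_{t-1}-\tfrac23x^c_t-\tfrac1{12}\sum_jx^j_t .$$

By induction, $x^c_{t+1}=e^c_t-\frac23e^c_{t-1}$ and $x^j_{t+1}=e^j_t+\frac13e^c_{t-1}$. Modify this profile by adding $-\frac16e^c_{T-2}$ to the last input of each leaf.

Against the center's adversary, $e^c\equiv0$. Then $x^c\equiv0$ and $(u^c_t)^2\le\frac1{36}\|e_{t-1}\|^2$. Against the adversary of leaf $j$, $e^j\equiv0$. The leaf's cost before the penalty is then $(\frac16e^c_{T-2})^2+(\frac16e^c_{T-2}-5)^2$, whose quadratic coefficient is $1/18$. The profile is therefore feasible for all $m>1/18$.

By Proposition 2, equilibria exist for $1/m<18$ and do not exist for $1/m>18$. For comparison, the range reported in [1] for its subgame perfect equilibrium, with all players equally robust, ends at $1/m\approx1.7$.

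## References

[1] B. Velasevic, N. Lanzetti, and E. Mazumdar, "Strategically robust linear quadratic dynamic games," *IEEE Conference on Decision and Control*, 2026, arXiv:2604.22318.

[2] B. Velasevic, N. Lanzetti, and E. Mazumdar, "Strategically robust multi-agent control," arXiv:2611.16388, 2026.

[3] N. Lanzetti, S. Fricker, S. Bolognani, F. Dörfler, and D. Paccagnan, "Strategically robust game theory via optimal transport," preprint, 2025.

[4] T. Başar and G. J. Olsder, *Dynamic Noncooperative Game Theory*, 2nd ed. SIAM, 1998.

[5] T. Başar and P. Bernhard, *$H^\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed. Birkhäuser, 2008.

[6] W. A. van den Broek, J. C. Engwerda, and J. M. Schumacher, "Robust equilibria in indefinite linear-quadratic differential games," *J. Optim. Theory Appl.*, vol. 119, 2003.

[7] T. Başar, "A counterexample in linear-quadratic games: Existence of nonlinear Nash solutions," *J. Optim. Theory Appl.*, vol. 14, 1974.

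[8] B. Tolwinski, A. Haurie, and G. Leitmann, "Cooperative equilibria in differential games," *J. Math. Anal. Appl.*, vol. 119, 1986.

[9] J.-P. Benoît and V. Krishna, "Nash equilibria of finitely repeated games," *Int. J. Game Theory*, vol. 16, 1987.

[10] D. Abreu, D. Pearce, and E. Stacchetti, "Toward a theory of discounted repeated games with imperfect monitoring," *Econometrica*, vol. 58, 1990.

[11] D. Fudenberg, D. Levine, and E. Maskin, "The folk theorem with imperfect public information," *Econometrica*, vol. 62, 1994.

[12] G.-H. Demeze-Jouatsa, "Repetition and cooperation: A model of finitely repeated games with objective ambiguity," Center for Mathematical Economics Working Paper 585, Bielefeld University, 2018.

[13] D. H. Jacobson, "Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games," *IEEE Trans. Autom. Control*, vol. 18, 1973.
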